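# Buffer Centering for bittide Synchronization with Failed Links: Bounds on Fixed Frame Rotation Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Frame rotation centers the elastic buffers of an $n$-node bittide network with $n-1$ frequency pulses, scheduled in advance along a spanning tree. We ask how long a fixed schedule must be if up to $f$ directed links may have failed, leaving the network strongly connected. We use the zero-latency fluid model with complete pulses, and take $f\ge2$ to be constant.

If one root node is never adjusted, as in the original method, some networks need $\Omega(n^{\lfloor f/2\rfloor+1})$ pulses, and $n^{f/2+1}$ pulses suffice on every network up to logarithmic factors. This determines the exponent for even $f$ and leaves a gap of about $\sqrt n$ for odd $f$. If every node may be adjusted, the worst-case length is $n^{f/4+O(1)}$.

The upper bounds rest on a new covering theorem. In any directed graph, about $n^{f/2}$ paths between two given nodes suffice for one of them to survive any $f$ failures that leave the second node reachable from the first.

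## 1 Introduction

A synchronous distributed system has to keep working when parts of its network do not. In a bittide system, each node stores incoming frames in one elastic buffer per link, and steers its oscillator using the occupancies of those buffers [2]. Proportional control brings the nodes to a common frequency, but generally leaves the buffers away from their midpoints.

Lall and Spalink [1] remove these offsets by *frame rotation*. One node at a time changes its frequency until a chosen buffer is centered. If the chosen buffers form a directed spanning tree and are visited from the root outward, then all buffers end up centered. The tree and the order are fixed beforehand, and resilience to changes in the network is left in [1] as future work.

In this paper we determine how far a schedule fixed beforehand can be made resilient. We require one sequence of pulses to work after any $f$ link failures that leave the network strongly connected. For constant $f$, the worst-case number of pulses is as follows, where $\tilde O$ hides powers of $\log n$.

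| Schedule | Necessary | Sufficient |
|---|---|---|
| Fixed root, $f=1$ | $n-1$ | $2(n-1)$ |
| Fixed root, $f=2$ | $\Omega(n^2)$ | $2n^2$ |
| Fixed root, $f\ge2$ | $\Omega(n^{\lfloor f/2\rfloor+1})$ | $\tilde O(n^{f/2+1})$ |
| Any node may pulse, $f\ge2$ | $\Omega(n^{\lfloor f/4\rfloor+1})$ | $\tilde O(n^{f/4+4})$ |

The lower bounds use networks with one-way links and with in-degrees and out-degrees at most two. They do not apply to a controller that learns the failures and computes a new tree. They measure the cost of avoiding that coordination. The upper bounds also give a new bound for local failover routing in directed graphs.

## 2 Notation and preliminaries

The network is a strongly connected directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n\ge2$ nodes and no self loops or parallel edges. Its incidence matrix is $B=S-D$, where $S$ and $D$ mark the source and destination of each edge.

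Let $\mathcal H$ be $\mathcal G$ with every edge reversed. We identify each edge with its reversal. The words *tail*, *head*, *path* and *reach* always refer to $\mathcal H$, and paths do not repeat nodes.

An *in-forest* is an acyclic set of edges with at most one edge leaving each node. It is a *spanning in-tree* with root $r$ if every node reaches $r$ in it. A *cut* between $s$ and $t$ is a set of nodes containing $s$ but not $t$. Its capacity is the total capacity of the edges leaving it.

We write $\ell=\lceil\log_2(n+1)\rceil$. The notation $O_f$ and $\Omega_f$ hides factors depending only on $f$, and $\tilde O_f$ also hides a power of $\log n$ depending only on $f$. We use the integral max-flow min-cut theorem and two other standard facts.

**Theorem 1** (Edmonds [10]). *Suppose that in a directed multigraph, every nonempty set of nodes not containing $r$ is left by at least two edges. Then there are two edge-disjoint spanning in-trees with root $r$.*

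**Lemma 2** (Centroid decomposition). *Given a tree on $n$ nodes, there are node sets $C_w$, one for each node $w$, with $w\in C_w$ and $\sum_w|C_w|\le n\ell$, which have the following property. For any nodes $u,u'$, possibly equal, the tree path between them contains a node $w$ with $u,u'\in C_w$.*

*Proof.* Choose a node $w$ whose removal leaves components of at most half the size of the tree, and let $C_w$ be all nodes of the tree. Remove $w$ and repeat on each component. Every node lies in at most $\ell$ sets. Given $u,u'$, take the first node of their path to be removed. ∎

## 3 Model

We use the model of [1], with zero latency and feasible offsets. The normalized phases $\tilde\theta$ and relative buffer occupancies $\tilde\beta$ satisfy

$$\dot{\tilde\theta}=\omega^{\mathrm u}+c,\qquad \tilde\beta=B^{\mathsf T}\tilde\theta,$$

where $\omega^{\mathrm u}$ is the vector of unknown oscillator frequencies and $c$ is the correction.

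As in [1], the proportional controller $c=kD\tilde\beta$ is assumed to have converged, and the corrections are then frozen. All nodes now run at one frequency $\bar\omega$. At time $\tau$ let $x=\tilde\theta-\bar\omega\tau\mathbf 1$, so that $\tilde\beta_{j\to i}=x_j-x_i$. Up to an additive constant, any $x$ can arise, since it is produced by $\omega^{\mathrm u}=\bar\omega\mathbf 1-kDB^{\mathsf T}x$.

In a *pulse* on the link $j\to i$ of $\mathcal G$, node $i$ adds $k_2\operatorname{sign}(\tilde\beta_{j\to i})$ to its correction until that buffer is centered, where $k_2>0$. This replaces $x_i$ by $x_j$ and changes no other entry of $x$. Pulses are applied one at a time and run to completion.

**Assumption 3.** *A set $F$ of links fails after the corrections are frozen and before the first pulse, and does not recover. A pulse on a failed link has no effect.*

We call $F$ *admissible* if $|F|\le f$ and $\mathcal G-F$ is strongly connected. There are at most $n^{2f}$ sets of at most $f$ links.

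**Definition 4.** *A* schedule *is a finite sequence of links to be pulsed, chosen without knowledge of $F$ or $x$. It is* $f$-resilient *if, for every admissible $F$ and every initial $x$, it centers the buffers of all surviving links. It is* rooted *if some node $r$, chosen with the schedule, never pulses.*

**Tokens.** It is convenient to read a schedule backward, as a word $W$ whose letters are edges of $\mathcal H$. Place a token on each node and read $W$ from left to right. A letter $e\notin F$ moves all tokens on the tail of $e$ to its head. A letter in $F$ does nothing. The following is the familiar duality for the voter model [12].

**Proposition 5.** *For admissible $F$, a schedule centers all surviving buffers for every initial $x$ if and only if $W$ brings all tokens to the same node.*

*Proof.* A pulse on a surviving link $j\to i$ replaces $x$ by $x\circ\phi$, where $\phi$ maps $i$ to $j$ and fixes the other nodes. A schedule of $N$ pulses therefore produces $x\circ\phi_1\circ\dots\circ\phi_N$, with identity maps for failed links. The final value at $v$ is thus the initial value at the node where the token from $v$ ends.

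Since $\mathcal G-F$ is connected, its buffers are centered exactly when the final values are equal. This holds for every $x$ exactly when all tokens end together. ∎

A schedule is rooted at $r$ when no letter has tail $r$. In that case all tokens must end at $r$.

To *sweep* an in-forest is to list its edges so that each edge comes before the edge leaving its head. Each token then follows the forest until the next edge is failed or absent. The schedule of [1] is the reversal of one sweep of a spanning in-tree. Its length $n-1$ is optimal, because a letter reduces the number of occupied nodes by at most one.

## 4 Control of Buffer Occupancy with Failed Links

Earlier methods for centering bittide buffers include proportional-integral control [2] and reframing [3]. Neither uses a schedule of pulses. The work closest to ours concerns *local failover routing*, in which a packet must reach a destination using fixed tables and a few rewritable header bits. Switching between spanning trees is a standard technique there [4].

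For directed graphs, lower bounds on the header size appear in [5, 6, 7]. Kawashima, Kitamura and Izumi [6] give an upper bound which, for fixed $f$, is $f\log_2n+O_f(1)$ bits. Harada et al. [7] treat $f=2$ to within a constant factor, and give a lower bound in which a pair of failures hides one of many choices. The ladder in §4.2 is their idea. We adapt it to preserve strong connectivity with bounded degree, to count pulses, and to cover schedules without a root.

Our main contribution is the construction in §5, which shows that no network hides substantially more than one $n$-way choice per pair of failures.

### 4.1 Example: one or two failed links

Fix a root $r$. Call an edge a *bridge* if deleting it leaves some node unable to reach $r$. An admissible set contains no bridge.

**Lemma 6.** *If every node can reach $r$, there are spanning in-trees $T_1,T_2$ with root $r$ whose common edges are all bridges.*

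*Proof.* Duplicate every bridge. A nonempty node set not containing $r$ was left by at least one edge, and if by exactly one, that edge was a bridge. Theorem 1 now applies. ∎

A single admissible failure misses $T_1$ or $T_2$. Sweeping both trees therefore gives a 1-resilient schedule of $2(n-1)$ pulses.

For two failures, sweep $T_1$. Then, for each edge $e\in T_1$ that is not a bridge, sweep the two trees that Lemma 6 gives for $\mathcal H-e$. One of these sweeps meets no failure, and it brings every token to $r$. This takes at most $(n-1)(2n-1)$ pulses. Continuing in this way gives $O_f(n^f)$ pulses for $f$ failures.

### 4.2 Example: ladder network

We describe this network through $\mathcal H$. A *ladder* of length $L\ge2$ consists of two paths

$$p_1\to p_1'\to p_2\to\dots\to p_{L-1}'\to p_L,\qquad q_1\to q_1'\to q_2\to\dots\to q_{L-1}'\to q_L,$$

together with the *rungs* $p_i\to q_i$. The primed nodes are called *relays*.

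To *set* the ladder to $i$, delete $p_i'\to p_{i+1}$ if $i<L$, and delete $q_{i-1}'\to q_i$ if $i>1$. Exactly one path from $p_1$ to $q_L$ remains in the ladder. It uses rung $i$, and it does not visit the tail of either deleted edge.

A *lock* has an entrance $s$ and three parts.

- The *corridor* is a path of $\gamma$ edges from $s$ to the node $p_1$ of the first ladder.
- There are $h$ ladders in series, with an edge from $q_L$ of each to $p_1$ of the next. The last $q_L$ has an edge to a node $t$ outside the lock.
- The *drain* is a path that passes through one new node for each relay and ends at $s$. Every relay has an edge to its own drain node.

The network consists of two disjoint locks with the same $t$, and a *feed*. The feed is a path starting at $t$ with one node for each $p_i$ in either lock, and each feed node has an edge to its own $p_i$. All in-degrees and out-degrees are at most two. If the corridors have lengths $\gamma_1,\gamma_2$, the number of nodes is $\gamma_1+\gamma_2+h(14L-8)$.

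A *key* for a lock is a setting of each of its ladders. There are $L^h$ keys, and each deletes at most $2h$ edges. A key leaves exactly one path from $s$ to $t$, which we call its *route*.

The network stays strongly connected when keys are applied to one or both locks. From $t$, the feed reaches every $p_i$, and from these one reaches every $q_i$, relay, drain node and corridor node. Conversely, every feed or ladder node reaches $t$ or a relay. Every relay reaches an entrance through the drain, and the route leads from there to $t$.

**Lemma 7.** *If $W$ has fewer than $\gamma L^h$ letters, there is a key for which the token starting at $s$ never leaves the lock.*

*Proof.* Some corridor edge $e$ occurs fewer than $L^h$ times in $W$. For each occurrence, place a test token on the head of $e$ just after that letter, and run the rest of $W$ with no failures. Say that the occurrence *opens* a key if the test token begins by following the remainder of that key's route to $t$. An occurrence opens at most one key, so some key is not opened. Apply that key.

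Suppose the token from $s$ leaves the lock. It then arrives at $t$. Consider its last crossing of $e$ before its first arrival at $t$. Between these two times it cannot enter the drain, since every walk from the drain to $t$ crosses $e$. It therefore follows the route of the key.

No node of this route is the tail of a failed edge, so the token moves exactly as the test token does. Hence this occurrence of $e$ opens the key, which is a contradiction. ∎

**Proposition 8.** *Let $h\ge1$ and $n\ge56h$. There is an $n$-node network, with in-degrees and out-degrees at most two, on which every rooted $2h$-resilient schedule and every $4h$-resilient schedule has at least*

$$\frac n4\left\lfloor\frac{n}{28h}\right\rfloor^{h}$$

*pulses.*

*Proof.* Take $L=\lfloor n/(28h)\rfloor$. At least $n/2+8$ nodes remain for the corridors, so both can be given length at least $n/4$. Consider a schedule shorter than the bound.

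If it is rooted, one of the locks does not contain the root. Apply the key from Lemma 7 to that lock. The token from its entrance never reaches the root.

If it is not rooted, apply such a key to each lock. The tokens from the two entrances stay in different locks. In both cases Proposition 5 shows that the schedule fails. ∎

Taking $h=\lfloor n/56\rfloor$ shows that a schedule tolerating all failures that preserve strong connectivity may need $2^{\Omega(n)}$ pulses. The same argument covers node removal, with different constants: subdivide each edge that a key can delete, and remove the new node instead.

## 5 Formulation of the schedule

We first find a small family of paths between two nodes, one of which avoids the failures. We then assemble such paths into a schedule. Throughout this section we need only that every node can reach $r$, and that $t$ can be reached from $s$ whenever such a pair is given.

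A nonempty set of at most $f$ failures can be listed, with repetitions, as a tuple $z\in\mathcal E^f$. A *box* is a nonempty product $Z=Z_1\times\dots\times Z_f$ of sets of edges. Let $\nu(Y)$ be the number of distinct tails of edges in $Y$, and define the *weight* of a box by

$$\mu(Z)=\prod_{a=1}^f\nu(Z_a)^{1/2}.$$

We have $1\le\mu(Z)\le n^{f/2}$. In particular, the number of boxes in a collection is at most their total weight.

The square root makes it cheap to compare two different failures. The partition below is the usual one for the greater-than function in communication complexity.

**Lemma 9.** *Let $a\ne b$ and $\alpha,\alpha':\mathcal V\to\{0,\dots,n\}$. Any box $Z$ can be partitioned into boxes of total weight at most $(\ell+1)\mu(Z)$, on each of which the statement*

$$\alpha(\operatorname{tail}z_a)<\alpha'(\operatorname{tail}z_b)$$

*is either always true or always false.*

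*Proof.* Write the values of $\alpha$ and $\alpha'$ with $\ell$ binary digits. For a binary string $\sigma$, let $Y_\sigma$ be the set of $e\in Z_a$ for which $\alpha(\operatorname{tail}e)$ begins with $\sigma$. Define $Y'_\sigma\subseteq Z_b$ in the same way using $\alpha'$. Let $\bar\sigma$ be $\sigma$ with its last digit changed.

According to the first digit at which the two values differ, $Z_a\times Z_b$ is the disjoint union of the sets

$$Y_\sigma\times Y'_{\bar\sigma}\quad(1\le|\sigma|\le\ell)\qquad\text{and}\qquad Y_\sigma\times Y'_\sigma\quad(|\sigma|=\ell).$$

The statement is constant on each of them. Group the sets of the first kind by $|\sigma|$, and put those of the second kind in one further group.

Within a group, different first factors have no tails in common, and the same holds for the second factors. By the Cauchy–Schwarz inequality, the sets $Y\times Y'$ of one group satisfy

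$$\sum\sqrt{\nu(Y)\nu(Y')}\le\sqrt{\nu(Z_a)\nu(Z_b)}.$$

Leave the other coordinates unchanged, discard empty sets, and sum over the $\ell+1$ groups. ∎

Now fix nodes $s\ne t$. Call a tuple *passable* if $t$ can be reached from $s$ after its edges are deleted.

An edge is *suspect* for a box $Z$ if it lies in some $Z_a$. Give suspect edges capacity one and all other edges infinite capacity. Let $\lambda(Z)$ be the minimum capacity of a cut between $s$ and $t$. Then $\lambda(Z)\ge1$, and passing to a smaller box cannot decrease it.

The next lemma raises $\lambda$ using only comparisons between pairs of failures. It relies on the description of minimum cuts by residual reachability, due to Picard and Queyranne [11]. Raising a minimum cut by successive guesses, and the observation about initial segments used below, are found in the flow-augmentation method of Kim et al. [8]. Ahi et al. [9] give a compact oracle that decides whether a given failure set is passable. Our paths, in contrast, must be listed before the failures are known.

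**Lemma 10.** *Suppose $\lambda(Z)=\lambda\le f$, and let $\Lambda=(2f+1)^f(\ell+1)^{f(f-1)}$. Then $Z$ can be partitioned into boxes of total weight at most $\Lambda\mu(Z)$, such that each part $Z'$ either has $\lambda(Z')>\lambda$ or contains no passable tuple.*

*Proof.* Take a maximum flow that is a sum of paths $P_1,\dots,P_\lambda$ from $s$ to $t$. Each suspect edge lies on at most one of them. The residual graph contains every edge except the suspect edges on these paths, and it contains the reversal of every edge on the paths.

Write $u\leadsto v$ if $v$ can be reached from $u$ in the residual graph. Since a path can be followed backward there, the nodes $v$ of $P_j$ with $u\leadsto v$ form an initial segment of $P_j$, possibly empty.

Call suspect edges $e_1\in P_1,\dots,e_\lambda\in P_\lambda$ *blocking* if there are no $i,j$, equal or not, with $\operatorname{tail}e_i\leadsto\operatorname{head}e_j$. We need two facts.

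(i) *The edges leaving a cut $X$ of capacity $\lambda$ are blocking.* There are $\lambda$ of them, and all are suspect. Each $P_j$ must use at least one, and no two paths use the same one. So each path leaves $X$ exactly once and never returns. It follows that no residual edge leaves $X$. The tails lie in $X$ and the heads do not, which gives the claim.

(ii) *Deleting blocking edges separates $t$ from $s$.* Let $X$ be the set of nodes reachable in the residual graph from their tails. It meets each $P_j$ in exactly the initial segment ending at $\operatorname{tail}e_j$. So $X$ contains $s$ but not $t$. An edge leaving $X$ is not residual, so it lies on some $P_j$, and it must then be $e_j$.

We now partition $Z$. First split each $Z_a$ into at most $2\lambda+1$ classes. One class holds the edges that lie on none of the paths. The other edges $e$ are classified by the path containing them and by whether $\operatorname{tail}e\leadsto\operatorname{head}e$. This gives at most $(2f+1)^f$ boxes, each of weight at most $\mu(Z)$.

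In one of these boxes, consider an ordered pair $a\ne b$ whose factors both lie on paths, with factor $b$ on $P_j$. Let $\alpha(u)$ be the position of $u$ on $P_j$, counted from one, or zero if $u$ is not on $P_j$. Let $\alpha'(u)$ be the number of nodes $v$ of $P_j$ with $u\leadsto v$. By the initial segment property,

$$\operatorname{tail}z_a\leadsto\operatorname{head}z_b\quad\Longleftrightarrow\quad\alpha(\operatorname{tail}z_b)<\alpha'(\operatorname{tail}z_a).$$

Apply Lemma 9 to these pairs one after another. There are at most $f(f-1)$ of them, so the final boxes have total weight at most $\Lambda\mu(Z)$. On each final box, the truth of $\operatorname{tail}z_a\leadsto\operatorname{head}z_b$ is constant for all $a,b$ whose factors lie on paths, including $a=b$.

Let $Z'$ be a final box with $\lambda(Z')=\lambda$. Some cut is left by exactly $\lambda$ edges, all suspect for $Z'$. This cut also has capacity $\lambda$ for $Z$. By (i), its edges $e_j\in P_j$ are blocking.

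Choose $a_j$ with $e_j\in Z'_{a_j}$. The first split ensures that all of $Z'_{a_j}$ lies on $P_j$, so the indices $a_j$ are distinct. Hence some tuple of $Z'$ has $z_{a_j}=e_j$ for every $j$. Since the relations are constant on $Z'$, the edges $z_{a_1},\dots,z_{a_\lambda}$ are blocking for *every* $z\in Z'$. By (ii), no tuple of $Z'$ is passable. ∎

**Theorem 11.** *Let $f\ge1$ and $K=(f+1)\Lambda^f$. For any box $Z$, there is a family of at most $K\mu(Z)$ paths from $s$ to $t$ such that every passable tuple in $Z$ is avoided by some path of the family. In particular, $\tilde O_f(n^{f/2})$ paths suffice for all sets of at most $f$ failures that leave $t$ reachable from $s$.*

*Proof.* Start with $Z$. In each of $f$ rounds, apply Lemma 10 to every current box with $\lambda\le f$, and discard the parts with no passable tuple. Each round multiplies the total weight by at most $\Lambda$. At the end there are at most $\Lambda^f\mu(Z)$ boxes. They cover the passable tuples, and each has $\lambda\ge f+1$.

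For each remaining box, choose $f+1$ paths from $s$ to $t$ such that no suspect edge lies on two of them. If $\lambda$ is infinite, one path with no suspect edge will do. A tuple in the box consists of at most $f$ suspect edges, so one of the chosen paths avoids it.

For the last statement take $Z=\mathcal E^f$, and add one arbitrary path for the empty failure set. ∎

A schedule does not know where a token is, and trying every starting node would cost another factor of $n$. We avoid this by moving the token to a node that gives information about two failures at once.

**Definition 12.** *Let $f\ge2$. Take $T_1,T_2$ from Lemma 6, and take the sets $C_w$ from Lemma 2 applied to $T_2$. For $w\ne r$, let $Z^w$ be the box whose first two factors are the set of edges with tail in $C_w$, and whose other factors are $\mathcal E$. Let $\mathcal P_w$ be the family of paths from $w$ to $r$ given by Theorem 11 for $Z^w$. Let $\mathcal P_r$ consist of the empty path.*

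*For a node $w$ and a path $P\in\mathcal P_w$, the corresponding* attempt *is the word that sweeps $T_1$, then sweeps $T_2$ with any edge leaving $w$ omitted, and then sweeps $P$.*

Each attempt has at most $3(n-1)$ letters, none with tail $r$. Since $\mu(Z^w)\le|C_w|\,n^{(f-2)/2}$, the number $A$ of attempts satisfies

$$A\le1+K\ell\,n^{f/2}.$$

**Lemma 13.** *Suppose $|F|\le f$ and every node reaches $r$ in $\mathcal H-F$. For every node $v$, some attempt moves a token from $v$ to $r$.*

*Proof.* If sweeping $T_1$ and then $T_2$ brings the token to $r$, take $w=r$. Otherwise the first sweep stops it at the tail $u_1$ of a failed edge $z_1\in T_1$. The second sweep stops it at the tail $u_2$ of a failed edge $z_2\in T_2$. No bridge has failed, so $z_1\ne z_2$.

The path in $T_2$ from $u_1$ to $u_2$ has no failed edge and does not contain $r$. By Lemma 2 it contains a node $w$ with $u_1,u_2\in C_w$. When the edge leaving $w$ is omitted, the second sweep stops the token at $w$.

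Since $z_1\ne z_2$, we can list $F$ as a tuple of length $f$ beginning with $z_1,z_2$. This tuple lies in $Z^w$ and is passable from $w$ to $r$. Some $P\in\mathcal P_w$ avoids it, and sweeping $P$ takes the token to $r$. ∎

It remains to put the attempts in order. This gives our main result.

**Theorem 14.** *Fix $f\ge2$, and let Assumption 3 hold. For every strongly connected $n$-node network and every choice of root, there is a rooted $f$-resilient schedule with*

$$O_f\bigl(n^{f/2+1}(\log n)^{f^3}\bigr)$$

*pulses. For every $n\ge28f$, there is a network on which every rooted $f$-resilient schedule has $\Omega_f(n^{\lfloor f/2\rfloor+1})$ pulses.*

*Proof.* The lower bound is Proposition 8 with $h=\lfloor f/2\rfloor$.

For the upper bound, consider all pairs $(F,v)$ as in Lemma 13. There are at most $n^{2f+1}$. We build a word by appending attempts, and call a pair *finished* once the token from $v$ is at $r$ under the failures $F$. A finished pair stays finished.

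Apply Lemma 13 at the current position of each token. Every unfinished pair is finished by some attempt, so some attempt finishes at least a fraction $1/A$ of them. Append that attempt and repeat. After $\lceil A(2f+1)\ln n\rceil+1$ steps, every pair is finished.

The word has $O_f(nA\log n)$ letters. The power of $\log n$ in this bound is $f^2(f-1)+2\le f^3$. Reversing the word and applying Proposition 5 gives the schedule. ∎

The same word can be used to route packets. Suppose a node sees only the packet header and which of its own outgoing links have failed, and may rewrite the header.

**Corollary 15.** *Fix $f\ge2$ and a destination $r$ in a directed graph on $n$ nodes. A header of $\frac f2\log_2n+O_f(\log\log n)$ bits suffices to deliver a packet from any node to $r$, under any set of at most $f$ failed links after which every node can still reach $r$.*

*Proof.* Take $\mathcal H$ to be the given graph. The word in Theorem 14 consists of $O_f(n^{f/2}(\log n)^{f^3})$ sweeps. Let the header hold the index of the current sweep, initially the first. A node other than $r$ finds the first sweep, from the current one onward, in which it has a surviving outgoing edge. It writes that index in the header and forwards along that edge. The packet follows the token, so it reaches $r$. ∎

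For fixed $f$, this halves the leading coefficient of the upper bound in [6]. For even $f$ the new coefficient is optimal, by the argument of [7]. Indeed, in a lock, the header at the last crossing of a corridor edge determines the key, so $h\log_2L$ bits are needed.

## 6 Adjusting the root

If every node may pulse, the tokens need not reach a prescribed node. They only have to meet, and two tokens can share the work of getting past the failures. Proposition 8 shows that this can reduce the exponent to no less than $\lfloor f/4\rfloor+1$. We now show that such a reduction is possible, up to an additive constant.

Let $f\ge2$ and $d=\lfloor f/2\rfloor$. For every ordered pair of distinct nodes, take the family given by the last statement of Theorem 11 for $d$ failures. Let $\mathcal P$ be the union of these families, and let $M=|\mathcal P|=\tilde O_f(n^{d/2+2})$.

For admissible $F$, let $V_F(s)$ be the set of nodes that can be reached from $s$ along an initial segment, free of failures, of a path in $\mathcal P$ starting at $s$. This set contains $s$.

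**Lemma 16.** *For admissible $F$ and any nodes $s,s'$, the sets $V_F(s)$ and $V_F(s')$ intersect.*

*Proof.* We may assume $s'\notin V_F(s)$ and $s\notin V_F(s')$. Let $F_0=\emptyset$. Given $F_j\subseteq F$ with $|F_j|=j\le d$, choose a path in $\mathcal P$ from $s$ to $s'$ that avoids $F_j$. It must meet $F$. Add its first failed edge to $F_j$ to obtain $F_{j+1}$.

This produces $d+1$ failed edges with tails in $V_F(s)$. Likewise there are $d+1$ failed edges with tails in $V_F(s')$. Since $2(d+1)>f$, some edge is in both collections. ∎

**Lemma 17.** *There is a word $W$ with $O_f(nM\log n)$ letters such that, for every admissible $F$, any two tokens visit a common node, possibly at different times.*

*Proof.* Fix a spanning in-tree $T$, and let $J=\lceil M\ln(n^{2f+1}M)\rceil+1$. Form $W$ from $(f+1)J$ rounds. Each round sweeps $T$ and then sweeps a path drawn independently and uniformly from $\mathcal P$.

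After a sweep of $T$, a token is at the root of $T$ or at the tail of a failed edge. There are at most $f+1$ such nodes. So for each token there is a node at which it is found, after the sweep of $T$, in at least $J$ rounds.

Fix $F$, a token, and a path $P\in\mathcal P$ with first node $s$. Consider the event that the token is found at $s$ in at least $J$ rounds, and that $P$ is drawn in none of the first $J$ of them. Whether the token is found at $s$ in a round depends only on earlier draws. The event therefore has probability at most $(1-1/M)^J$.

There are at most $n^{2f+1}M$ such events, so for some $W$ none of them occurs. For that word, every token visits all of $V_F(s)$ for some $s$. Lemma 16 completes the proof. ∎

**Theorem 18.** *Fix $f\ge2$, and let Assumption 3 hold. Every strongly connected $n$-node network has an $f$-resilient schedule with $\tilde O_f(n^{f/4+4})$ pulses. For every $n\ge14f$, there is a network on which every $f$-resilient schedule has $\Omega_f(n^{\lfloor f/4\rfloor+1})$ pulses.*

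*Proof.* For $f\ge4$ the lower bound is Proposition 8 with $h=\lfloor f/4\rfloor$. For $f<4$ it is the bound $n-1$ from §3.

Take $W$ from Lemma 17. For each node $u$, let $W^u$ be $W$ with all letters having tail $u$ removed. Under $W^u$, a token moves as it does under $W$ until it first visits $u$, and then stays there. So for every admissible $F$ and any positions of two tokens, one of the $n$ words $W^u$ merges them.

There are at most $n^{2f+2}$ choices of $F$ and two tokens, and merged tokens never separate. At each step, append a word $W^u$ that merges the tokens in at least a fraction $1/n$ of the remaining cases. After $O_f(n\log n)$ steps no case remains. The total length is $O_f(n^2M\log^2n)=\tilde O_f(n^{f/4+4})$, and Proposition 5 applies. ∎

## 7 Conclusions

A fixed frame rotation schedule can tolerate one failed directed link at twice the original length. Beyond that the worst-case cost rises quickly. With a fixed root, each further pair of failures multiplies it by about $n$. If the root may also be adjusted, the exponent grows half as fast. On networks with one-way links, short schedules that survive several failures therefore require some reaction to the actual failures or occupancies.

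We have not determined the exact exponent for odd $f\ge3$ with a fixed root, where the bounds differ by a factor of about $\sqrt n$. The additive constant in the exponent of Theorem 18 is also open. Our results count pulses in the zero-latency model and do not bound transient occupancies. The upper bounds assume that the set of failed links does not change while the schedule runs.
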